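\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage{enumerate}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Lim{\mbox{\it\pounds}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{On the shape of near-optimal sets for a perturbed objective function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let an objective function be known up to a neutrix $N$, and have an internal convex Lipschitz representative. It is shown that for almost all linear perturbations which make it coercive, the near-minimizers form exactly one external point, provided that multiplication by the number $n$ of variables leaves $N$ invariant. This condition is also necessary. Corresponding results are obtained for weakly convex objectives on arbitrary compact sets, when the constants of the problem also leave $N$ invariant, and for non-empty sets of Lagrange multipliers. The proofs rest on a theorem of ordinary convex analysis. With probability at least $1-\delta$, a uniformly tilted convex Lipschitz function has an ellipsoid centred at its minimizer which lies between its $\eps$-optimal and its $K\eps$-optimal set. Here $K$ is of order $n^2/\delta$, independently of the function and of $\eps$, and this order is optimal.
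\end{abstract}

\section{Introduction}

When the objective function of an optimization problem is imprecise, so are the solutions and the Lagrange multipliers. Error analysis aims to describe each of them by a value together with an imprecision. In the calculus of external numbers \cite{KB,DB} an imprecision is a neutrix, i.e.\ a convex additive group, and such a description is an external point $a+M$. In this article we ask whether optimization stays within this calculus: if the objective is known up to a neutrix $N$, is the set of near-optimal solutions an external point?

The question comes from the work of Tran and Van den Berg \cite{TB}, which continues their study of linear programming \cite{TBlin}. They noticed in examples that near-optimal sets are often external points, and based their notion of local optimality on this observation. Their multiplier theorem, for two variables and one constraint, takes the neutrix $M$ as given and produces one real multiplier under hypotheses of neutrix-differentiability. It leaves open when a near-optimal set does have the form $a+M$, and what the set of all multipliers looks like.

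Our principal result (Theorem \ref{main}) states that the observation is true almost everywhere. We subtract a linear function $w\cdot x$ from the objective, and call $w$ a tilt. Assume that the objective has an internal convex Lipschitz representative on $\R^n$ and that $nN=N$. Then the $N$-minimizers form an external point for almost all tilts which make the objective coercive. No differentiability is needed, and the Lipschitz constant is arbitrary. The condition $nN=N$ holds for every standard $n$, allows an unlimited number of variables for many neutrices, and is necessary. For a weakly convex Lipschitz objective on any compact set $X$, with constants which leave $N$ invariant, the near-optimal set is almost always the intersection of $X$ with an external point. No constraint qualification is involved.

By duality we obtain the same structure for the multipliers, defined by near-minimization of the Lagrangian (Theorem \ref{multipliers}). For an objective which is bounded below and $m$ bounded constraints with $mN=N$, the set of multipliers is empty or an external point for almost all right-hand sides. For convex problems it is not empty. Its neutrix tells for which changes of the constraints the multiplier predicts the optimal value (Theorem \ref{sensitivity}).

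These results follow from an estimate in which no nonstandard notion occurs (Theorem \ref{convex}). Let $f$ be convex and Lipschitz on $\R^n$, let $w$ be uniformly distributed over the tilts for which $f(x)-w\cdot x$ is coercive, and let $S_\eps(w)$ be the set of $\eps$-minimizers of this function. Given $\eps>0$ and $L\geq1$, with probability at least $1-\delta$ there is an ellipsoid $a+E$, centred at the minimizer $a$, such that
\begin{equation}\label{intro}
S_\eps(w)\subseteq a+E\subseteq a+LE\subseteq S_{K\eps}(w),\qquad K=2^{15}n^2L^2/\delta .
\end{equation}
So the near-optimal set can be reflected in the minimizer and dilated, at a cost in the level which does not depend on $f$ or $\eps$. For fixed $L$ the order $n^2/\delta$ cannot be improved.

The study of typical linear perturbations goes back to Spingarn and Rockafellar \cite{SR} for smooth problems. For semi-algebraic problems the typical local structure is described in \cite{BDL,DIL}, and random perturbations are used for complexity bounds in \cite{CC}. For general convex functions the closest results known to us are the following two. Alexandrov's theorem, applied to the conjugate function, gives quadratic growth at the minimizer for almost every tilt. It identifies the shape of $S_\eps(w)$ only if the Hessian of the conjugate is invertible, which excludes a kink of $f$ at the solution. Drusvyatskiy and Lewis \cite{DL}, using a theorem of Larman \cite{Larman}, proved that almost every tilt lies in the relative interior of the subdifferential at the solution. Both results concern a fixed function and the limit $\eps\to0$. A neutrix prescribes the scale, and the function may have structure at that very scale, so we need an estimate which is two-sided and uniform. Uniform symmetry of sublevel sets is known under a doubling condition on the Monge--Amp\`ere measure \cite{GH}; in \eqref{intro} no such condition is imposed.

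The proof joins two known tools. One is the contact-set argument of Alexandrov, Bakelman and Pucci, as it appears in Jensen's lemma \cite[Lemma A.3]{CIL} and, with non-quadratic test functions, in \cite{Le}. The other is the logarithmic Laplace transform, used in convex geometry by Klartag \cite{Klartag} and for interior point methods by Bubeck and Eldan \cite{BE}. The new step is to take as test function a small multiple of the Laplace smoothing of the objective itself. Its curvature at the solution bounds the growth of the objective both from below and from above.

Sections \ref{prelim} and \ref{problems} recall external numbers and near-optimization. In Section \ref{tilting} we study the growth created by a tilt, and in Section \ref{smoothing} the smoothing. The two are combined in Section \ref{ellipsoids} to prove \eqref{intro} and its non-convex version. Section \ref{passage} carries estimates over from real levels to neutrices. The Main Theorem is proved in Section \ref{secmain} and applied to multipliers in Section \ref{seclag}.

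As in \cite{TB}, the framework is Nelson's $IST$ \cite{Nelson}, with external sets in the sense of \cite{KR}. Sections \ref{tilting}--\ref{ellipsoids} are classical and can be read without it.

\section{Preliminaries}\label{prelim}

\subsection{Neutrices and external points}

A \emph{neutrix} in $\R^n$ is a convex additive subgroup, in general external. An \emph{external point} is a set $a+M$, with $a\in\R^n$ and $M$ a neutrix. For $n=1$ it is called an \emph{external number}, and the class of external numbers is denoted by $\E$. For $\alpha,\beta\in\E$ one writes $\alpha\geq\beta$ if for every $s\in\alpha$ there is $s'\in\beta$ with $s\geq s'$. For a scalar neutrix $N$, the notation $s>N$ means that $s$ is positive and $s\notin N$. The dimension $n$ may be unlimited, and $|\cdot|$ is the Euclidean norm.

The basic scalar neutrices are the set $\oslash$ of infinitesimals and the set $\Lim$ of limited numbers. A real number $\kappa\geq1$ \emph{leaves $N$ invariant} if $\kappa N=N$. Every limited $\kappa\geq1$ does so, and the property is preserved under products and under passing to smaller numbers $\geq1$. For a positive infinitesimal $\eps$, the neutrix $\bigcap_{{\rm st}(k)}[-\eps^k,\eps^k]$ is also left invariant by the unlimited number $1/\eps$.

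\begin{convention}\label{convN}
Throughout, $N$ is a scalar neutrix different from $\{0\}$ and $\R$.
\end{convention}

Such a neutrix is a galaxy or a halo (\cite{VdB}; see also \cite[Section 2.1]{TB}). That is, it is the union or the intersection of an internal family of sets, taken over the standard elements of a standard index set $I$. Because $N$ is a convex group, these sets may be replaced by symmetric intervals. Hence there is an internal family $(c_i)_{i\in I}$ of positive numbers such that
\begin{equation}\label{galhalo}
N=\bigcup_{{\rm st}(i)\in I}[-c_i,c_i]\qquad\mbox{or}\qquad N=\bigcap_{{\rm st}(i)\in I}[-c_i,c_i].
\end{equation}
For standard $i$ we have $c_i\in N$ in the first case and $c_i>N$ in the second.

\subsection{Properties which hold almost everywhere}

For a non-empty bounded open set $W\subseteq\R^n$, we denote by $P_W=\vol(\cdot)/\vol(W)$ the uniform probability on $W$. The next notion is that of Nelson \cite{REPT}.

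\begin{definition}
Let $W$ be internal. A possibly external property holds for \emph{almost all} $w\in W$ if, for every standard $\delta>0$, it holds outside some internal measurable set $Z$ with $P_W(Z)\leq\delta$.
\end{definition}

\subsection{Convex functions}

Let $f:\R^n\to\R$ be convex and Lipschitz. Its conjugate $f^*(z)=\sup_x(z\cdot x-f(x))$ is finite on a bounded convex set $\dom f^*$, whose interior we denote by $\Omega_f$. This is the set of $w$ for which $f(x)-w\cdot x$ is \emph{coercive}, i.e.\ has bounded sublevel sets. Moreover $f^{**}=f$, and $w\in\partial f(x)$ if and only if $f(x)+f^*(w)=w\cdot x$; see \cite{Rock}. For a differentiable convex function $\Psi$ we put
$$D_\Psi(a,h)=\Psi(a+h)-\Psi(a)-\nabla\Psi(a)\cdot h\geq0 .$$

We use the following classical results.

\begin{theorem}\label{classical}
\begin{enumerate}[(a)]
\item\label{alex} {\rm (Alexandrov; \cite[Theorem 13.51]{RW})} A finite convex function on an open convex set is differentiable outside a null set. Its gradient, restricted to the points where it exists, is differentiable outside a null set, with a symmetric positive semi-definite derivative.
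\item\label{area} {\rm (Area formula; \cite[3.1.8, 3.2.3]{Federer})} Let $Y\subseteq\R^n$ be measurable, and let $\Theta:Y\to\R^n$ be injective and differentiable relative to $Y$ at each point. Then $\Theta(Y)$ is measurable, with volume $\int_Y|\det D\Theta|$.
\item\label{logc} {\rm \cite[Theorem 5.1, Lemma 5.5]{LV}} The marginals of a log-concave probability density are log-concave. A log-concave probability density on $\R$ with standard deviation $r$ is bounded by $1/r$.
\end{enumerate}
\end{theorem}

\section{Tilted problems with a flexible objective function}\label{problems}

A \emph{flexible function} on $X\subseteq\R^n$ is a definable map $F:X\to\E$. We say that $F$ has \emph{precision $N$} if $F(x)=f(x)+{\rm N}_F(x)$, where the \emph{representative} $f$ is an internal real function and each ${\rm N}_F(x)$ is a neutrix contained in $N$. For a tilt $w\in\R^n$ we write
$$F_w(x)=F(x)-w\cdot x,\qquad f_w(x)=f(x)-w\cdot x,\qquad S_\eps(w)=\Big\{x\in X\;\Big|\; f_w(x)\leq\inf_Xf_w+\eps\Big\}.$$

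\begin{definition}[\cite{TB}]
A point $a\in X$ is an \emph{$N$-minimizer} of $F$ if $F(x)\geq F(a)+N$ for all $x\in X$.
\end{definition}

The set of $N$-minimizers of $F_w$ is called the \emph{near-optimal set} and is denoted by $S_N(w)$.

\begin{proposition}\label{gap}
Let $X$ be internal, let $F$ have precision $N$, and let $f_w$ be bounded below. Then $a\in S_N(w)$ if and only if $f_w(a)-\inf_Xf_w\in N$.
\end{proposition}

\begin{proof}
The neutrix parts of $F$ are contained in $N$. So $F_w(x)\geq F_w(a)+N$ means that $f_w(a)-f_w(x)$ is negative or belongs to $N$. Put $d=f_w(a)-\inf_Xf_w$. If $d\in N$, this holds for every $x$. If $d\notin N$, some $x$ satisfies $f_w(a)-f_w(x)\geq d/2>N$.
\end{proof}

\begin{examples}
Let $\eps$ be a positive infinitesimal, $N=\eps\Lim$, $X=[-2,2]^2$ and $F(x)=|x_1|+x_2^2/2+N$. For $|w|\leq1/2$ the near-optimal set is the external point $(0,w_2)+\eps\Lim\, e_1\oplus\sqrt\eps\,\Lim\, e_2$. For $w=(1,0)$ it contains $0$ and $e_1$ but not $-e_1$, so it is not of the form $X\cap(a+M)$. Hence some tilts must be excluded.

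Now let $f$ be the piecewise linear interpolation of $x^2/2$ on the grid $\eps\mathbb Z$, let $X=[-2,2]$, $N=\eps^3\Lim$ and $F=f+N$. If $w\in(-1,1)$ is the slope of $f$ on $[k\eps,(k+1)\eps]$, then $S_N(w)$ contains $k\eps$ and $(k+1)\eps$, but not $(k-1)\eps$. So every tilt in $(-1,1)$ is infinitely close to an exceptional one, although the standard part of $f$ is smooth and strongly convex.
\end{examples}

\section{Growth at the minimizer of a tilted function}\label{tilting}

We show that for a large set of tilts, an objective grows away from its minimizer at least as fast as a prescribed convex function grows away from its tangent plane. For quadratic $\Psi$ this is the usual contact-set estimate. It will be essential that no bound on the Hessian of $\Psi$ enters.

\begin{proposition}\label{contact}
Let $X\subseteq\R^n$, $f:X\to\R$, and let $\Psi:\R^n\to\R$ be convex of class $C^2$. Let $Y\subseteq\R^n$ be open and convex, and assume that $f_y-\Psi$ attains its minimum on $X$ for each $y\in Y$. Then there is a measurable set $G\subseteq Y+\nabla\Psi(X)$ with $\vol(G)\geq\vol(Y)$, such that for every $w\in G$ some $a\in X$ satisfies
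\begin{equation}\label{growth}
f_w(x)-f_w(a)\geq D_\Psi(a,x-a)\qquad\mbox{for all }x\in X.
\end{equation}
\end{proposition}

\begin{proof}
The function $\psi(y)=\max_{x\in X}(y\cdot x-f(x)+\Psi(x))$ is finite and convex on $Y$, and each maximizer is a subgradient of $\psi$ at $y$. By Theorem \ref{classical}\eqref{alex} there is a set $Y_0\subseteq Y$ of full measure on which the maximizer equals $a(y)=\nabla\psi(y)$ and has a symmetric positive semi-definite derivative $H(y)$. Define
$$\Theta(y)=y+\nabla\Psi(a(y)),\qquad y\in Y_0 .$$

Firstly, $\Theta$ is injective. Assume that $\Theta(y)=\Theta(y')$, and write $a=a(y)$, $a'=a(y')$. Then
$$(y-y')\cdot(a-a')+(\nabla\Psi(a)-\nabla\Psi(a'))\cdot(a-a')=0 .$$
Both terms are non-negative by convexity of $\psi$ and $\Psi$, so both vanish. The second term equals $D_\Psi(a,a'-a)+D_\Psi(a',a-a')$. Hence $a'$ minimizes the non-negative function $x\mapsto D_\Psi(a,x-a)$, which gives $\nabla\Psi(a')=\nabla\Psi(a)$. It follows that $y=y'$.

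Secondly, the derivative of $\Theta$ is ${\rm Id}+\nabla^2\Psi(a(y))H(y)$. A product of two symmetric positive semi-definite matrices has non-negative eigenvalues, so $\det D\Theta\geq1$. By Theorem \ref{classical}\eqref{area} the set $G=\Theta(Y_0)$ is measurable, and $\vol(G)\geq\vol(Y)$.

Finally, let $w=\Theta(y)$ and $a=a(y)$. For $x\in X$ we have $f_y(x)-\Psi(x)\geq f_y(a)-\Psi(a)$. Substituting $y=w-\nabla\Psi(a)$ gives \eqref{growth}.
\end{proof}

\section{A smoothing adapted to a convex function}\label{smoothing}

We now construct the test function. It comes with a Euclidean norm at each point. Part \eqref{lower} below bounds the growth of the test function from below in this norm, and Part \eqref{upper} bounds the growth of the original function from above.

\begin{proposition}\label{laplace}
Let $f:\R^n\to\R$ be convex and Lipschitz with $\Omega_f\neq\emptyset$, and let $t>0$. There exist a convex function $\Phi:\R^n\to\R$ of class $C^2$ and, for every $a\in\R^n$, a norm $\|\cdot\|_a$ given by an inner product, with the following properties.
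\begin{enumerate}[(a)]
\item\label{slopes} $\Phi-f$ is bounded above, and $\nabla\Phi$ takes its values in the closure of $\Omega_f$.
\item\label{lower} $D_\Phi(a,h)\geq t\log(1+2^{-13}\|h\|_a^2)$ for all $a,h\in\R^n$.
\item\label{upper} If $v\in\partial f(a)$ and $\|h\|_a\leq1$, then $f(a+h)-f(a)-v\cdot h\leq2nt$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $t=1$; in general we apply this case to $f/t$ and multiply the resulting function by $t$. Put $C=\dom f^*$ and
$$\Phi(a)=\log\int_Ce^{a\cdot z-f^*(z)}\,dz .$$
Fix $a$, and let $U(z)=f^*(z)-a\cdot z+f(a)$. This function is convex and non-negative on $C$. Let $\pi$ be the probability on $C$ with density proportional to $e^{-U}$, and let $\bar z$ be its barycentre.

\eqref{slopes} From $U\geq0$ we get $\Phi\leq f+\log\vol(C)$. Since $C$ is bounded, we may differentiate under the integral sign. We find that $\nabla\Phi(a)=\bar z$, which lies in the closure of $\Omega_f$, and that $\nabla^2\Phi(a)$ is the covariance matrix of $\pi$, which is positive definite. We define
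$$\|h\|_a=8\,(h\cdot\nabla^2\Phi(a)h)^{1/2}.$$
In the rest of the proof let $h\neq0$ and $\xi(z)=h\cdot(z-\bar z)$. Under $\pi$ the variable $\xi$ has mean $0$ and standard deviation $r=\|h\|_a/8$.

\eqref{lower} By Theorem \ref{classical}\eqref{logc} the density of $\xi$ is at most $1/r$. So $\int|\xi|\,d\pi\geq\int_0^{r/2}(1-2s/r)\,ds=r/4$, and the positive part $\xi_+$ has mean at least $r/8$. Using $e^s\geq1+s+s_+^2/2$ we obtain
$$D_\Phi(a,h)=\log\int e^\xi d\pi\geq\log\Big(1+\frac{r^2}{128}\Big)=\log(1+2^{-13}\|h\|_a^2).$$

\eqref{upper} We show first that
\begin{equation}\label{radius}
|\xi(z_0)|\leq\|h\|_a\,(n+U(z_0))\qquad\mbox{for all }z_0\in C.
\end{equation}
For $U=0$ this is, up to a constant, the bound of \cite{KLS} on the radius of an isotropic convex body. Let $A=\{z\in C\mid|\xi(z)|\leq2r\}$. By Chebyshev's inequality $\pi(A)\geq3/4$. Put
$$\tau=\frac1{2(n+U(z_0))},\qquad A'=(1-\tau)A+\tau z_0\subseteq C .$$
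Because $U$ is convex and non-negative, $U((1-\tau)z+\tau z_0)\leq U(z)+\tau U(z_0)$. Hence
$$\pi(A')\geq(1-\tau)^ne^{-\tau U(z_0)}\pi(A)\geq\big(1-\tau n-\tau U(z_0)\big)\pi(A)\geq\frac38 .$$
So $A'$ meets $A$, and there is $z\in A$ with $|(1-\tau)\xi(z)+\tau\xi(z_0)|\leq2r$. Then $\tau|\xi(z_0)|\leq4r$, which is \eqref{radius}.

Now let $v\in\partial f(a)$ and $\|h\|_a\leq1$. Then $v\in C$ and $U(v)=0$. From $f=f^{**}$ and \eqref{radius} we conclude that
$$f(a+h)-f(a)-v\cdot h=\sup_{z\in C}\big(\xi(z)-U(z)\big)-\xi(v)\leq n+n.\qedhere$$
\end{proof}

\section{Ellipsoids between near-optimal sets}\label{ellipsoids}

\subsection{Convex objective functions}

\begin{theorem}\label{convex}
Let $f:\R^n\to\R$ be convex and Lipschitz, with $\Omega=\Omega_f\neq\emptyset$. Let $\eps>0$, $0<\delta<1$, $L\geq1$ and $K=2^{15}n^2L^2/\delta$. There is a measurable set $G\subseteq\Omega$ with $P_\Omega(G)\geq1-\delta$, such that for every $w\in G$ the function $f_w$ has a unique minimizer $a$, and some ellipsoid $E$ centred at $0$ satisfies
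\begin{equation}\label{sandwich}
S_\eps(w)\subseteq a+E,\qquad a+LE\subseteq S_{K\eps}(w).
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=\delta/n$ and $t=2^{14}L^2\eps/\theta$, and let $\Phi$ be given by Proposition \ref{laplace}. We apply Proposition \ref{contact} with $X=\R^n$, $\Psi=\theta\Phi$ and $Y=(1-\theta)\Omega$. For $y\in Y$ the continuous function $f_y-\theta\Phi$ is, up to a constant, bounded below by the coercive function $(1-\theta)f_{y/(1-\theta)}$. So it attains its minimum. The resulting set $G$ is contained in $(1-\theta)\Omega+\theta\overline\Omega=\Omega$, and $P_\Omega(G)\geq(1-\theta)^n\geq1-\delta$.

Let $w\in G$, with $a$ as in \eqref{growth}. By Proposition \ref{laplace}\eqref{lower}
$$f_w(a+h)-f_w(a)\geq\theta t\log(1+2^{-13}\|h\|_a^2).$$
Hence $a$ is the unique minimizer of $f_w$, and $w\in\partial f(a)$. Let $E=\{h\mid\|h\|_a\leq1/L\}$. Since $\log(1+s)\geq s/2$ on $[0,1]$, we have
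\begin{equation}\label{outside}
\theta t\log(1+2^{-13}\|h\|_a^2)>2^{-14}\theta tL^{-2}=\eps\qquad\mbox{for }h\notin E.
\end{equation}
This gives the first inclusion. The second follows from Proposition \ref{laplace}\eqref{upper}, because $2nt=K\eps$.
\end{proof}

For each $w\in\Omega_f$ we choose a minimizer $a=a(w)$ of $f_w$, and put
\begin{equation}\label{gamma}
\gamma_w(h)=f_w(a+h)-f_w(a).
\end{equation}
For $L=2$, the inclusions \eqref{sandwich} give
\begin{equation}\label{doubling}
\gamma_w(h)\leq\eps\ \Rightarrow\ \gamma_w(\pm2h)\leq2^{17}n^2\eps/\delta .
\end{equation}
All levels can be treated at once at the cost of a logarithmic factor.

\begin{corollary}\label{log}
Let $f$, $\Omega$ and $\delta$ be as in Theorem \ref{convex}. For $w$ outside a set of $P_\Omega$-measure at most $\delta$,
$$\gamma_w(\pm2h)\leq2^{22}n^2\delta^{-1}\,\gamma_w(h)\big(1+\log_2^2\gamma_w(h)\big)\qquad\mbox{for all }h\neq0.$$
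\end{corollary}

\begin{proof}
For every $k\in\mathbb Z$ use \eqref{doubling} with $\eps=2^k$ and with $\delta/(4+4k^2)$ in place of $\delta$. These probabilities have sum less than $\delta$. Outside the exceptional sets the minimizer is unique, so $\gamma_w(h)>0$. Choose $k$ with $2^{k-1}<\gamma_w(h)\leq2^k$, and note that $1+k^2\leq3(1+\log_2^2\gamma_w(h))$.
\end{proof}

The next example shows that the order $n^2/\delta$ is optimal.

\begin{example}\label{simplex}
Let $f(x)=\max\{0,x_1,\dots,x_n\}$. Then $\Omega$ is the open simplex $\{w\mid w_i>0,\ \sum w_i<1\}$, and $a=0$. For $s>0$ we have $f_w(-se_i)=sw_i$ and $f_w(se_i)=s(1-w_i)$. Assume that \eqref{sandwich} holds at $w$ for some $K$ and some $L\geq1$. Taking $s=\eps/w_i$ and using $E=-E$, we find that $w_i\geq1/(K+1)$ for every $i$. The set of such $w$ has probability
$$\Big(1-\frac n{K+1}\Big)_+^n\leq e^{-n^2/(K+1)}.$$
If this is at least $1-\delta$, where $\delta\leq1/2$, then $K+1\geq n^2/(2\delta)$.
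\end{example}

\begin{remark}
For the functions of Theorem \ref{convex}, the nondegeneracy theorem of \cite{DL} is recovered in the limit $\eps\to0$. Indeed, if $w$ lies on the relative boundary of $\partial f(a)$, there are $h$ and $c>0$ with $\gamma_w(sh)=o(s)$ and $\gamma_w(-sh)\geq cs$ as $s\downarrow0$. For any fixed $K$, the inclusions \eqref{sandwich} then fail for all small $\eps$. By Fatou's lemma these tilts form a null set.
\end{remark}

\subsection{Weakly convex objective functions on arbitrary compact sets}

\begin{definition}
Let $\rho\geq1$ and $B=\{x\in\R^n\mid|x|\leq\rho\}$. A function $f:B\to\R$ is called \emph{$\rho$-regular} if it is $\rho$-Lipschitz and $\tilde f(x)=f(x)+\rho|x|^2/2$ is convex.
\end{definition}

Functions of class $C^2$ whose first two derivatives are bounded in norm by $\rho$ are $\rho$-regular, and so are finite-valued suprema of such functions.

Let $f$ be $\rho$-regular, and let the feasible set $X\subseteq B$ be compact and non-empty. Put $R=4\rho^2$. Let $\hat f:\R^n\to\R$ be the supremum of the affine functions with slope of norm at most $R$ which lie below $\tilde f$ on $X$. It is convex and $R$-Lipschitz, and $\Omega_{\hat f}$ is the open ball of radius $R$. The function $\tilde f$ is convex and $2\rho^2$-Lipschitz, so at each point of $B$ it has a subgradient of norm at most $2\rho^2$. Therefore $\hat f=\tilde f$ on $X$.

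For $|w|\leq\rho$ we choose a minimizer $a=a(w)$ of $f_w$ on $X$, and put
$$\hat\gamma_w(h)=\hat f(a+h)-\hat f(a)-(w+\rho a)\cdot h .$$
Expanding the squares gives
\begin{equation}\label{identity}
\hat\gamma_w(x-a)=f_w(x)-f_w(a)+\frac\rho2|x-a|^2\qquad\mbox{for }x\in X.
\end{equation}
So the affine function $x\mapsto\hat f(a)+(w+\rho a)\cdot(x-a)$ is one of those defining $\hat f$. This means that $w+\rho a\in\partial\hat f(a)$ and $\hat\gamma_w\geq0$.

\begin{theorem}\label{weak}
Let $f$ be $\rho$-regular and $X\subseteq B$ be compact and non-empty. Let $W$ be the open ball with centre $0$ and radius $\sigma\leq\rho$. Let $\eps>0$, $0<\delta<1$, $L\geq1$ and $K=2^{17}n^2\rho^2L^2/(\sigma\delta)$. There is a measurable set $G\subseteq W$ with $P_W(G)\geq1-\delta$, such that for every $w\in G$ the function $f_w$ has a unique minimizer $a$ on $X$, and some ellipsoid $E$ centred at $0$ satisfies
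\begin{align}
&S_\eps(w)\subseteq a+E, &&X\cap(a+LE)\subseteq S_{K\eps}(w),\label{sandX}\\
&\{\hat\gamma_w\leq\eps\}\subseteq E, &&LE\subseteq\{\hat\gamma_w\leq K\eps\}.\label{sandhat}
\end{align}
\end{theorem}

\begin{proof}
Put $\theta=\delta\sigma/(nR)$ and $t=2^{14}L^2\eps/\theta$, so that $2nt=K\eps$. Let $\Phi$ and the norms be given by Proposition \ref{laplace}, applied to $\hat f$. Then $|\theta\nabla\Phi|\leq\delta\sigma/n$. We apply Proposition \ref{contact} to $f$ on $X$, with $\Psi=\theta\Phi$ and $Y=(1-\delta/n)W$. The minima exist by compactness. We obtain $G\subseteq W$ with $P_W(G)\geq1-\delta$.

Let $w\in G$, with $a$ as in \eqref{growth}, and let $E=\{h\mid\|h\|_a\leq1/L\}$. By Proposition \ref{laplace}\eqref{lower} and \eqref{outside}, the point $a$ is the unique minimizer and $S_\eps(w)\subseteq a+E$. Proposition \ref{laplace}\eqref{upper}, with $v=w+\rho a$, gives the second inclusion of \eqref{sandhat}. By \eqref{identity} this implies the second inclusion of \eqref{sandX}.

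To prove the remaining inclusion, consider the convex function
$$k(x)=\hat f(a)+(w+\rho a)\cdot(x-a)+\theta D_\Phi(a,x-a).$$
By \eqref{growth} and \eqref{identity} it lies below $\tilde f$ on $X$. Also $|\nabla k|\leq\rho+\rho^2+2\delta\sigma/n\leq R$. So the tangent planes of $k$ are among the affine functions defining $\hat f$, and $k\leq\hat f$ on $\R^n$. Hence $\hat\gamma_w(h)\geq\theta D_\Phi(a,h)$ for all $h$, and we apply \eqref{outside} once more.
\end{proof}

\section{From real levels to neutrices}\label{passage}

The exceptional sets of Section \ref{ellipsoids} depend on the level $\eps$, and a neutrix involves many levels. The index set in \eqref{galhalo} need not even be countable. The next proposition shows that one exceptional set suffices.

\begin{proposition}\label{transfer}
Let $W\subseteq\R^n$ be internal, bounded, open and non-empty, let $H$ be an internal set, and let $p,q:W\times H\to[0,\infty)$ be internal. Let $\kappa\geq1$ leave $N$ invariant. Assume that for all $\eps,\eta>0$ there is a measurable set $Z(\eps,\eta)\subseteq W$ with $P_W(Z(\eps,\eta))\leq\kappa\eps/\eta$, such that
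$$p(w,h)\leq\eps\ \Rightarrow\ q(w,h)\leq\eta\qquad\mbox{for all }w\notin Z(\eps,\eta),\ h\in H.$$
Then for almost all $w\in W$, every $h\in H$ with $p(w,h)\in N$ satisfies $q(w,h)\in N$.
\end{proposition}

\begin{proof}
The hypothesis on the sets $Z(\eps,\eta)$ is internal, so we may take them to form an internal family. Let $\delta>0$ be standard. We look for a collection of pairs $(\eps,\eta)$ with two properties.
\begin{enumerate}[(i)]
\item Their sets $Z(\eps,\eta)$ are contained in one internal measurable set $Z$ with $P_W(Z)\leq\delta$.
\item Whenever $s\in N$ and $s'>N$, some pair satisfies $s\leq\eps$ and $\eta<s'$.
\end{enumerate}
This suffices. For if $w\notin Z$, $p(w,h)\in N$ and $q(w,h)\notin N$, then (ii) with $s=p(w,h)$ and $s'=q(w,h)$ contradicts the hypothesis.

Firstly, let $N=c\Lim$ with $c>0$. Then $\kappa$ is limited. We take the pairs $(2^kc,\,4^k\kappa c/\delta)$ for $k\geq1$. Their sets have probability at most $2^{-k}\delta$, so (i) holds. Any standard $k$ with $s\leq2^kc$ gives (ii).

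Secondly, let $N=c\,\oslash$ with $c>0$. Again $\kappa$ is limited. We take the pairs $(4^{-k}\delta c/\kappa,\,2^{-k}c)$ for $k\geq1$, and (i) holds as before. Any standard $k$ with $2^{-k}c<s'$ gives (ii).

Finally, assume that $N$ has neither form. With the notation of \eqref{galhalo}, we take all pairs $(c_i,c_j)$ such that $i,j$ are standard and $\kappa c_i/c_j$ is infinitesimal. By Standardization, the corresponding $(i,j)$ are the standard elements of a standard set. A union of a standard finite number of the sets $Z(c_i,c_j)$ has infinitesimal probability. So (i) follows by Idealization.

We verify (ii) in this case. If $N$ is a galaxy, choose a standard $i$ with $s\leq c_i$. We have $\kappa c_i\Lim\subseteq N$, and the inclusion is strict by assumption. So $\kappa c_i/c_j$ is infinitesimal for some standard $j$, and $c_j<s'$ because $c_j\in N$. If $N$ is a halo, choose a standard $j$ with $c_j<s'$. Since $c_j/\kappa>N$, we have $N\subseteq(c_j/\kappa)\oslash$, and again the inclusion is strict. So $\kappa c_i/c_j$ is infinitesimal for some standard $i$, and $s\leq c_i$ because $c_i>N$.
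\end{proof}

\section{Near-optimal sets}\label{secmain}

The theorems of Section \ref{ellipsoids} are internal. So they also hold for nonstandard functions, levels and dimensions.

\begin{theorem}[Main Theorem]\label{main}
Let $F$ be a flexible function of $n$ variables with precision $N$ and representative $f$.
\begin{enumerate}[(a)]
\item\label{maina} Assume that $nN=N$ and that $f:\R^n\to\R$ is convex and Lipschitz, with $\Omega_f\neq\emptyset$. Then for almost all $w\in\Omega_f$ there are a point $a$ and a neutrix $M\subseteq\R^n$ such that
$$S_N(w)=a+M.$$
\item\label{mainb} Assume that $f$ is $\rho$-regular and that $nN=\rho N=N$. Let the feasible set $X\subseteq B$ be internal, compact and non-empty, and let $W$ be the open ball with centre $0$ and radius $\sigma\in[1/\rho,\rho]$. Then for almost all $w\in W$ there are a point $a\in X$ and a neutrix $M\subseteq\R^n$ such that
$$S_N(w)=X\cap(a+M).$$
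Moreover $M$ contains every $h$ with $|h|\in N$, and $|x-a|^2\in N$ for all $x\in S_N(w)$.
\item\label{mainc} If $nN\neq N$, the conclusion of Part \eqref{maina} is false for $F(x)=|x|+N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\eqref{maina} Let $a$ and $\gamma_w$ be as in \eqref{gamma}, and put $M=\{h\mid\gamma_w(h)\in N\}$. By Proposition \ref{gap} we have $S_N(w)=a+M$. The set $M$ is convex and contains $0$, because $\gamma_w$ is convex, non-negative and zero at $0$.

Put $\kappa=2^{17}n^2$; this number leaves $N$ invariant. Let
$$p(w,h)=\gamma_w(h),\qquad q(w,h)=\max\{\gamma_w(2h),\gamma_w(-2h)\}.$$
The hypothesis of Proposition \ref{transfer} follows from \eqref{doubling} with $\delta=\kappa\eps/\eta$ if this number is less than $1$, and is trivial otherwise. Hence $\pm2M\subseteq M$ for almost all $w$. Then $M$ is a group: for $h,h'\in M$ we have $-h=-2(h/2)\in M$ and $h+h'=2((h+h')/2)\in M$.

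\eqref{mainb} Put $M=\{h\mid\hat\gamma_w(h)\in N\}$ and $\kappa=2^{19}n^2\rho^2/\sigma$. Since $1\leq\kappa\leq2^{19}n^2\rho^3$, this number leaves $N$ invariant. We use Theorem \ref{weak} with $L=2$. By \eqref{sandhat} and the argument of Part \eqref{maina}, the set $M$ is a neutrix for almost all $w$.

The inclusion $X\cap(a+M)\subseteq S_N(w)$ follows from \eqref{identity} and Proposition \ref{gap}. For the converse we apply Proposition \ref{transfer} with
$$H=X,\qquad p(w,x)=f_w(x)-f_w(a),\qquad q(w,x)=\hat\gamma_w(x-a).$$
Its hypothesis follows from the first inclusion of \eqref{sandX} and the second inclusion of \eqref{sandhat}. So $S_N(w)\subseteq a+M$ for almost all $w$.

Finally, $\hat\gamma_w(h)\leq2R|h|$ and $RN=N$, so $|h|\in N$ implies $h\in M$. If $x\in X\cap(a+M)$, then $|x-a|^2\in N$ by \eqref{identity}.

\eqref{mainc} Here $\Omega_f$ is the open unit ball. Choose a positive $\eps\in N$ with $n\eps\notin N$. Let $1-1/n\leq|w|<1$ and $x=n\eps\,w/|w|$. Then $\min f_w=f_w(0)=0$, $f_w(x)\leq\eps$ and $f_w(-x)\geq n\eps$. So $S_N(w)$ contains $0$ and $x$ but not $-x$, and is not an external point. These tilts form an internal set of probability $1-(1-1/n)^n>1/2$.
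\end{proof}

For standard $n$, every neutrix in $\R^n$ has the form $M_1u_1\oplus\dots\oplus M_nu_n$, with scalar neutrices $M_i$ and an orthonormal basis $u_1,\dots,u_n$ \cite{VdBdec}. In that basis, the solution in Part \eqref{maina} is a vector of $n$ external numbers.

\begin{remark}
In Part \eqref{maina}, the exceptional sets of Corollary \ref{log} serve simultaneously for all neutrices $N$ such that $nN=N$ and $s\log^2s\in N$ for every positive $s\in N$. Within this class, which contains $\oslash$ and $\Lim$ when $n$ is standard, the neutrix may therefore depend on the tilt.
\end{remark}

\begin{remark}
Part \eqref{mainb} extends to imprecise constraints which move the feasible set by no more than $N$. Let $X'$ be an external set with $X\subseteq X'\subseteq B$, such that for every $x'\in X'$ there is $x\in X$ with $|x'-x|\in N$. Then $f_w(x')-f_w(x)\in N$ and $x'-x\in M$. So $x'$ is an $N$-minimizer on $X'$ if and only if $x$ is one on $X$. For the same tilts, the near-optimal set on $X'$ is thus $X'\cap(a+M)$.
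\end{remark}

The bound on the curvature in Part \eqref{mainb} cannot be omitted, even for smooth functions of one variable with a limited derivative.

\begin{example}
Let $\eps$ be a positive infinitesimal, $N=\eps^2\Lim$, and let $\omega\leq1/\eps$ be positive and unlimited. On $X=[-2,2]$ consider
$$F(x)=x^2/2+\omega\eps^2\sin^2(\pi x/\eps)+N .$$
The first derivative of the representative is limited, and the second is of order $\omega$. For every $w\in(-1,1)$, two consecutive points of $\eps\mathbb Z$ enclosing $w$ are $N$-minimizers of $F_w$, while their midpoint is not. So $S_N(w)$ is never of the form $X\cap(a+M)$.
\end{example}

\section{Lagrange multipliers}\label{seclag}

We consider the family of problems
\begin{equation}\label{constrained}
\min_{x\in X}F(x)\qquad\mbox{subject to}\qquad g(x)=b .
\end{equation}
Here $X$ is a non-empty internal set in any number of variables, $F$ has precision $N$ and a representative $f$ which is bounded below, and $g:X\to\R^m$ is internal and bounded. The bounds need not be limited. We assume that the interior $\Omega$ of the convex hull of $g(X)$ is not empty. For $b\in g(X)$ we put $V(b)=\inf\{f(x)\mid g(x)=b\}$. The problem is called \emph{convex} if $X$ and $f$ are convex and $g$ is affine.

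Since no differentiability is assumed, we define multipliers by means of the Lagrangian, instead of the equations for neutrix-derivatives of \cite{TB}. We fix a real number $r\geq0$. The case $r=0$ gives the ordinary Lagrangian, and $r>0$ gives the augmented Lagrangian used for non-convex problems.

\begin{definition}
A vector $\lambda\in\R^m$ is an \emph{$N$-multiplier} at $b$ if some $a\in X$ with $g(a)=b$ is an $N$-minimizer on $X$ of
$$F(x)-\lambda\cdot(g(x)-b)+r|g(x)-b|^2 .$$
\end{definition}

Such a point $a$ is in particular an $N$-minimizer of \eqref{constrained}.

\begin{theorem}\label{multipliers}
Assume that $mN=N$. For almost all $b\in\Omega$, the set of $N$-multipliers of \eqref{constrained} at $b$ is empty or an external point $\lambda_0+\Lambda$. If the problem is convex, it is not empty for any $b\in\Omega$.
\end{theorem}

\begin{proof}
Up to a constant, the Lagrangian equals $F+r|g|^2-(\lambda+2rb)\cdot(g-b)$. Replacing $F$ by $F+r|g|^2$ preserves the hypotheses, including convexity, and translates the set of multipliers. So we may assume that $r=0$.

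The function $\psi(\lambda)=\sup_{x\in X}(\lambda\cdot g(x)-f(x))$ is finite, convex and Lipschitz on $\R^m$. We have $\psi^*\leq V$ on $g(X)$, so $\dom\psi^*$ contains the convex hull of $g(X)$. Since $\psi(\lambda)\leq\sup_X\lambda\cdot g-\inf_Xf$, it is contained in the closure of this hull. Hence $\Omega_\psi=\Omega$.

Let $b\in\Omega$. If $b\notin g(X)$ there are no multipliers. Otherwise, by Proposition \ref{gap}, a vector $\lambda$ is an $N$-multiplier if and only if $f(a)-\lambda\cdot b+\psi(\lambda)\in N$ for some $a$ with $g(a)=b$. Because $N\neq\{0\}$, this is equivalent to
\begin{equation}\label{split}
V(b)-\lambda\cdot b+\psi(\lambda)=\big(V(b)-\psi^*(b)\big)+\big(\psi_b(\lambda)-\min\psi_b\big)\in N,
\end{equation}
where $\psi_b(\lambda)=\psi(\lambda)-b\cdot\lambda$. Both brackets are non-negative. If the duality gap $V(b)-\psi^*(b)$ is not in $N$, there are no multipliers. If it is in $N$, the multipliers are the $N$-minimizers of $\psi_b$. These form an external point for almost all $b$, by Theorem \ref{main}\eqref{maina}.

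For a convex problem $\Omega\subseteq g(X)$, the function $V$ is convex on $g(X)$, and $\psi$ is its conjugate. So $\psi^*=V$ on the open set $\Omega$, and the duality gap is zero.
\end{proof}

The condition $mN=N$ is necessary. Indeed, let $r=0$, $f=0$ and $g(x)=x$ on the closed unit ball of $\R^m$. Then $\psi(\lambda)=|\lambda|$, and Theorem \ref{main}\eqref{mainc} applies.

The group structure allows the classical sensitivity formula to be read as a relation between external numbers. For $h\in\R^m$, the set $\Lambda\cdot h=\{\mu\cdot h\mid\mu\in\Lambda\}$ is a scalar neutrix, and it has to be compared with $N$.

\begin{theorem}\label{sensitivity}
Let $r=0$ and $b\in\Omega$, and assume that the $N$-multipliers at $b$ form an external point $\lambda_0+\Lambda$. Let $h\in\R^m$.
\begin{enumerate}[(a)]
\item\label{sa} If $b+h\in g(X)$ and $V(b+h)\in V(b)+\lambda\cdot h+N$ for one $N$-multiplier $\lambda$, then $\Lambda\cdot h\subseteq N$ and
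\begin{equation}\label{shadow}
V(b+h)+N=V(b)+(\lambda_0+\Lambda)\cdot h+N .
\end{equation}
\item\label{sb} If the problem is convex and $\Lambda\cdot h\subsetneq N$, then $b+h\in\Omega$ and \eqref{shadow} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\eqref{sa} Let $\mu\in\Lambda$. Then $\lambda+\mu$ is an $N$-multiplier, so by \eqref{split}
$$V(b+h)\geq(\lambda+\mu)\cdot(b+h)-\psi(\lambda+\mu)\in V(b)+(\lambda+\mu)\cdot h+N .$$
Hence $\mu\cdot h$ is bounded above by an element of $N$. The same holds for $-\mu\in\Lambda$. So $\mu\cdot h\in N$, and \eqref{shadow} follows.

\eqref{sb} We may take for $\lambda_0$ a minimizer of $\psi_b$. With $\gamma(\mu)=\psi_b(\lambda_0+\mu)-\psi_b(\lambda_0)$ we then have $\Lambda=\{\mu\mid\gamma(\mu)\in N\}$. Choose a positive $\eps\in N$ outside $\Lambda\cdot h$. If $\gamma(\mu)\leq\eps$, then $\mu\in\Lambda$ and $\mu\cdot h<\eps$. If $\gamma(\mu)>\eps$, then by convexity the previous case applies to $\eps\mu/\gamma(\mu)$, which gives $\mu\cdot h<\gamma(\mu)$. Therefore
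$$0\leq\psi^*(b+h)-\psi^*(b)-\lambda_0\cdot h=\sup_\mu\big(\mu\cdot h-\gamma(\mu)\big)\leq\eps .$$
Since $\Lambda\cdot2h=\Lambda\cdot h$, the same argument shows that $b+2h\in\dom\psi^*$. As $b$ is an interior point of this convex set, $b+h\in\Omega$. Now $\psi^*=V$ on $\Omega$, and \eqref{shadow} follows.
\end{proof}

\begin{example}
Let $\eps$ be a positive infinitesimal, $N=\eps\Lim$, $X=[-1,1]^2$, $F(x)=x_1^2/2+N$, $g(x)=x$ and $r=0$. For $|b|\leq1/2$ the $N$-multipliers form the external point
$$(b_1,0)+\sqrt\eps\,\Lim\,e_1\oplus\eps\Lim\,e_2 .$$
For $b+h\in X$ we have $V(b+h)-V(b)-b_1h_1=h_1^2/2$. So the multiplier predicts the optimal value up to $N$ exactly when $h_1\in\sqrt\eps\,\Lim$, which is the condition $\Lambda\cdot h\subseteq N$. Its second component is more precise than the first, and remains valid under appreciable changes of the second constraint.
\end{example}

\end{document}
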